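\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newenvironment{proofidea}{\begin{proof}[Proof Sketch]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\Peb}{Peb}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\gain}{gain}

\title{Activation Functions and the Memory of\\ Recurrent Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
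\maketitle

\begin{abstract}
We ask when a fixed number of real registers, given unlimited time, can do the work of an arbitrary recurrent arithmetic circuit. The answer depends on the activation function. With sign, exponential and sine gates, and hence with ReLU or ELU, six working registers always suffice. With sigmoid, tanh, SiLU, Mish or GELU no fixed number suffices, even for Boolean functions of two real inputs, and even if the simulation may use all the usual elementary functions. Thus the constant-space theorem of real computation extends to exponentiation, but fails for exponentiation together with division. For GELU, circuits of size $s$ need space $\Theta(s/\log s)$ in the worst case. Within two large classes of activation functions we find the exact boundary: bounded memory suffices precisely for exponential polynomials. The same boundary decides whether outer recurrence can simulate inner recurrence in circuit graph neural networks. For all other activation functions in these classes, the two kinds of recurrence are incomparable in every feature dimension.
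\end{abstract}

\section{Introduction}

A graph neural network (GNN) stores a fixed number of reals at each node of a graph and updates them by message passing. A recurrent GNN repeats these updates until a halting condition holds \citep{pflueger,ahvonen}. If the input labels are finite strings, the fixed dimension is no obstacle, because one number can encode a whole tape. \citet{rosenbluth} use such encodings to show that recurrent GNNs that know the graph size compute all computable functions invariant under colour refinement.

\citet{barlag26} study recurrent GNNs on graphs with arbitrary real labels. Following \citet{barlag24}, they let arithmetic circuits perform the updates and treat activation functions as additional gates. The resulting circuit GNNs (C-GNNs) can be recurrent in two ways. With \emph{inner recurrence}, a fixed number of layers is used, but each node iterates a circuit that has its own memory gates. With \emph{outer recurrence}, the layers are iterated, and only the feature values survive from one layer to the next. They conjecture that the two models are incomparable, and name memory capacity as one of the reasons.

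Their simulation of a recurrent circuit by outer recurrence builds a new graph with a node for every gate, and so obtains as much memory as the circuit needs. On a given graph this memory is not available. Comparing the models on the same input therefore leads to a basic question about real computation: \emph{can unlimited iteration make up for a bounded number of real registers?}

\medskip\noindent{\bfseries Our contributions.}
We show that the activation function decides the answer.
\begin{enumerate}
\item Every recurrent circuit with gates $\sign$, $\exp$ and $\sin$ can be simulated in constant depth with six memory gates besides those for its inputs and outputs (Theorem~\ref{thm:six}).
\item No such constant exists for the sigmoid and its relatives, even if the simulation may also divide and use $\exp$, $\log$, $\sin$ and $\arctan$ (Theorem~\ref{thm:pole}).
\item For GELU and many other entire functions, the memory needed is at least proportional to the pebbling number of the circuit. This remains true if the simulation may use any solutions of linear differential equations as gates (Theorem~\ref{thm:pebble}).
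\end{enumerate}
Together these results give a dichotomy (Theorem~\ref{thm:main}). On one side of it, which includes sigmoid, tanh and GELU gates, the conjecture of Barlag et al.\ is true, both for scalar features and for feature vectors of any dimension. On the other side, outer recurrence subsumes inner recurrence once the dimension may be increased.

The lower bounds are unconditional. They allow arbitrary real constants, non-uniformity, and unlimited size and running time. They concern exact computation.

\medskip\noindent{\bfseries Comparison to previous work.}
\citet{michaux} showed that constant extra space suffices for machines over the ordered field of reals. \citet{friedman} study register machines over general structures. Our upper bound extends the three-register programs of \citet{benor} from polynomials to nested exponentials and sines.

For uninterpreted function symbols, pebbling lower bounds go back to \citet{paterson}. The programs of Ben-Or and Cleve show that identities between the gates can defeat such bounds completely. The sigmoid has an addition formula and is built from exponentiation and division, each of which admits constant space on its own. Its lower bound therefore needs a new argument, which follows a pole through the computation. For GELU we use the differential method of \citet{ax}, with connection forms as in \citet{bcfn}, and then read a pebbling off the computation as \citet{dwork} do for random oracles.

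Transcendence has been used to compare the distinguishing power of activation functions in non-recurrent GNNs \citep{khalife,kojelis}. For approximation, \citet{abadie} show that recurrent ReLU networks of one fixed dimension suffice for all continuous functions on an interval. These results do not address the memory needed for exact computation.

\medskip\noindent{\bfseries Organisation.}
Section~\ref{sec:circ} recalls recurrent circuits and states the upper bound. Section~\ref{sec:net} fixes the network model. Section~\ref{sec:res} presents the dichotomy, the lower bounds and the consequences for GNNs. Every proof that is only sketched in the text is given in full in the appendix.

\section{Recurrent Arithmetic Circuits}\label{sec:circ}

We use the model of \citet{barlag26}. Let $\mathcal A$ be a set of functions $\R\to\R$. An \emph{$\mathcal A$-circuit} has input and output gates, real constants, addition and multiplication gates of unbounded fan-in, and unary gates from $\mathcal A$. Its depth is the length of a longest path. We put $\sign(t)=1$ for $t>0$ and $\sign(t)=0$ otherwise.

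\begin{definition}
A \emph{recurrent $\mathcal A$-circuit} consists of two $\mathcal A$-circuits. The \emph{underlying circuit} reads the \emph{memory gates}, which are the input gates and some auxiliary gates with constant initial values. Each iteration evaluates this circuit. The \emph{halting circuit} then maps the iteration number and the values of designated gates to $0$ or $1$. On $1$, the values of the output gates are returned. On $0$, every memory gate is overwritten by the value of a gate assigned to it, and the next iteration begins.

The \emph{space} of a recurrent circuit is its number of memory gates plus the depths of its two circuits. Two recurrent circuits are \emph{equivalent} if they compute the same partial function.
\end{definition}

Depth must be counted, since otherwise any finite computation would fit into one iteration. Size is not counted.

\begin{definition}
A function $\R\to\R$ is \emph{tame} if a non-recurrent $\{\sign,\exp,\sin\}$-circuit computes it. The \emph{elementary gates} are
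\[
\El=\{\sign,\inv,\exp,\log,\sin,\arctan\},
\]
where $\inv(t)=1/t$, $\log$ stands for $\log|t|$, and both map $0$ to $0$.

An analytic function is \emph{holonomic} if it satisfies a non-zero homogeneous linear differential equation over $\C(t)$. A function $\R\to\R$ is \emph{piecewise holonomic} if finitely many \emph{breakpoints} cut $\R$ into open intervals on each of which it is analytic and holonomic.
\end{definition}

\begin{example}
ReLU is tame, as it equals $t\cdot\sign(t)$. So are leaky ReLU, ELU, SELU and the Gaussian $e^{-t^2}$. An \emph{exponential polynomial} is a finite sum $\sum_j p_j(t)e^{q_j(t)}$ with $p_j,q_j\in\C[t]$. Taking real parts shows that real-valued exponential polynomials are tame. All elementary gates are piecewise holonomic.
\end{example}

\begin{theorem}\label{thm:six}
Let $\mathcal A$ be a finite set of tame functions. Every recurrent $\mathcal A$-circuit with $m$ outputs is equivalent to a recurrent $\{\sign,\exp,\sin\}$-circuit that has $m+6$ auxiliary memory gates and never changes its input gates. The depths of the new circuit are bounded by an absolute constant, and its size is polynomial in that of the given circuit.
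\end{theorem}

\begin{proofidea}
Three registers hold reals and three hold a discrete control. We build reversible programs that add the value $f$ of a gate to a register, whatever the registers contain. A register containing $r$ thus gives access to $r$ and to $r+f$, and the identity $e^{r+f}e^{-r}=e^f$ lets us exponentiate $f$ without ever storing it. Rotations do the same for the sine.
\end{proofidea}

\section{Network Model}\label{sec:net}

A C-GNN of \emph{dimension} $k$ works on undirected graphs with real node labels. Each node holds a feature vector in $\R^k$, which initially consists of its label followed by zeros. The output at a node is the last coordinate of its final vector. For $k=1$ this is the scalar model in which \citet{barlag26} state their results.

A \emph{layer} provides, for every degree $n$, a circuit that computes the new vector of a node from its own vector and those of its $n$ neighbours. The result must not depend on the order of the neighbours. All circuit families in a C-GNN have polynomial size and polylogarithmic depth.

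\begin{definition}
An \emph{inner recurrent $\mathcal A$-GNN} is a finite sequence of layers made of recurrent $\mathcal A$-circuits.

An \emph{outer recurrent $\mathcal A$-GNN} periodically repeats a finite sequence of layers made of non-recurrent $\mathcal A$-circuits. After each layer, a family of $\mathcal A$-circuits decides from the layer number and the multiset of all feature vectors whether to halt.
\end{definition}

Activation functions may thus occur anywhere in the circuits. Applying them after each layer is a special case. Two networks are \emph{equivalent} if they compute the same partial function on labelled graphs. The input graph is never re-encoded.

\section{Relations Between Memory and Activation Functions}\label{sec:res}

\subsection{Overview of Results}

\begin{definition}
A function $\sigma\colon\R\to\R$ is of \emph{rational type} if $\sigma(t)=p(t)Q(e^t)$ for a non-zero $p\in\R[t]$ and some $Q\in\R(z)$ without poles in $(0,\infty)$. It is of \emph{entire type} if it satisfies a non-zero homogeneous linear differential equation over $\C(t)$ all of whose solutions are entire.
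\end{definition}

\begin{theorem}\label{thm:main}
For $\sigma$ of rational or entire type, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma$ is an exponential polynomial.
\item[(b)] There is a constant $c$ such that every recurrent $\{\sign,\sigma\}$-circuit with $n$ inputs and one output is equivalent to a recurrent $(\El\cup\{\sigma\})$-circuit of space at most $n+c$.
\item[(c)] Every inner recurrent $\{\sign,\sigma\}$-GNN is equivalent to an outer recurrent $(\El\cup\{\sigma\})$-GNN of some dimension.
\end{enumerate}
\end{theorem}

\begin{example}
Sigmoid, tanh, SiLU and Mish are of rational type. With $z=e^t$ they are
\[
\frac{z}{1+z},\qquad \frac{z^2-1}{z^2+1},\qquad t\,\frac{z}{1+z},\qquad t\,\frac{(1+z)^2-1}{(1+z)^2+1}.
\]
In each case $Q$ has a non-zero complex pole. GELU is $t\Phi(t)$, where $\Phi$ is the standard normal distribution function. It is of entire type, since the solutions of $(y/t)''+t(y/t)'=0$ are spanned by $t$ and $t\Phi(t)$. It is not an exponential polynomial, since $\Phi$ is not elementary by Liouville's theorem.
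\end{example}

Table~\ref{tab} lists the quantitative results. Our hard functions are the classifiers
\[
\chi_f(x,y)=\sign(y-f(x))
\]
for suitable feedforward networks $f\colon\R\to\R$. A lower bound for $\chi_f$ also holds for computing $f$, up to an additive constant.

\begin{table}[t]
\centering
\begin{tabular}{lccl}
\toprule
Activation function & Space & Inner vs.\ outer & \\
\midrule
ReLU, ELU, exp, sine, Gaussian & $O(1)$ & subsumed & (Thms.~\ref{thm:six}, \ref{thm:gnn})\\
sigmoid, tanh, SiLU, Mish & $\Omega(s^{1/3})$ & incomparable & (Thms.~\ref{thm:pole}, \ref{thm:gnn})\\
GELU & $\Theta(s/\log s)$ & incomparable & (Thms.~\ref{thm:pebble}, \ref{thm:gnn})\\
\bottomrule
\end{tabular}
\caption{Worst-case space for simulating a circuit with two inputs, one output and $s$ gates of fan-in at most two. The simulation may use the activation function and all elementary gates.}
\label{tab}
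\end{table}

\subsection{Activation Functions of Rational Type}\label{sec:pole}

The hard function is a fully connected network with $h$ levels of $W$ nodes each. A node $v$ has an argument $u_v$ and the value $y_v=\sigma(u_v)$. The arguments on level $1$ are $x,x^2,\dots,x^W$. On each later level,
\[
u_v=\sum_w A_{vw}\,y_w,
\]
where $w$ ranges over the preceding level and $A$ is the identity matrix plus the all-ones matrix. The lower bound only uses that $A$ is invertible and has no zero entry. Let $f_{h,W}(x)$ be the sum of the values on level $h$.

\begin{theorem}\label{thm:pole}
Let $\sigma(t)=p(t)Q(e^t)$ be of rational type, and let $Q$ have a pole $\rho\in\C\setminus\{0\}$. Let $k\ge1$, $h=4k+5$, $W=17k(k+1)$ and $f=f_{h,W}$. Then every recurrent $\El$-circuit computing $\chi_f$ has space at least $k/2$.
\end{theorem}

\begin{proofidea}
For a time window of the computation we measure how much of a given level it evaluates, and how many independent values it has to carry from its start to its end. Evaluating a level requires passing through a pole on the level below. We show that this forces a subwindow that evaluates much of a lower level while carrying one more value. After $k+1$ repetitions, more than $k$ values are carried at once.
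\end{proofidea}

The function $f$ has an $\El$-circuit with $O(k^3)$ gates and wires, and it has one of depth $O(k)$. So the bound is tight for this function up to a constant factor. Since $\sigma$ has an $\El$-circuit, allowing $\sigma$-gates changes the bound only by a constant factor. As the sigmoid is $\inv(1+\exp(-t))$, Theorems~\ref{thm:six} and~\ref{thm:pole} give the following.

\begin{corollary}
All $\{\sign,\exp\}$-circuits with two inputs and one output have equivalent recurrent $\El$-circuits of one fixed space. This is false for $\{\sign,\exp,\inv\}$-circuits.
\end{corollary}

\subsection{Activation Functions of Entire Type}\label{sec:entire}

Let $\Gamma$ be a directed acyclic graph with vertices $1,\dots,s$ in topological order. Assume that its indegree is at most two, that $1$ is its only source, and that $s$ is its only sink. In the pebble game, a pebble may be put on a vertex whose predecessors all carry pebbles, and pebbles may be removed at any time. Let $\Peb(\Gamma)$ be the least number of pebbles with which the sink can be reached. Define
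\[
u_v=v\cdot x+\sum_{w\to v}y_w,\qquad y_v=\sigma(u_v),\qquad f_\Gamma(x)=y_s .
\]

\begin{theorem}\label{thm:pebble}
Let $\sigma$ be of entire type and not an exponential polynomial, and let $f=f_\Gamma$. Then every recurrent circuit with piecewise holonomic gates that computes $\chi_f$ has space at least $(\Peb(\Gamma)-3)/4$.
\end{theorem}

\begin{proofidea}
The differential Galois group of $\sigma$ is not nilpotent. This lets us perturb $y_v$ infinitesimally while respecting every gate whose argument is algebraically independent of $u_v$. We pebble the vertices whose values will be used before they are next recomputed. The perturbations show that there are at most two such vertices per register.
\end{proofidea}

There are graphs of indegree two with $s$ vertices in which some vertex needs $\Omega(s/\log s)$ pebbles \citep{ptc}. Keeping the ancestors of that vertex and adding a common source gives a graph of the above form. Conversely, $O(s/\log s)$ pebbles always suffice \citep{hpv}, and a recurrent circuit of constant depth can follow a pebbling with one memory gate per pebble and a step counter.

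\begin{corollary}\label{cor:tight}
For $\sigma$ as in Theorem~\ref{thm:pebble}, consider $\{\sign,\sigma\}$-circuits with two inputs, one output and at most $s$ gates of fan-in at most two. The space needed to simulate them by recurrent $(\El\cup\{\sigma\})$-circuits is $\Theta(s/\log s)$ in the worst case.
\end{corollary}

\subsection{Simulating Inner Recurrence With Outer Recurrence}

\begin{theorem}\label{thm:gnn}
\begin{enumerate}
\item Some outer recurrent $\{\sign\}$-GNN of dimension $1$ is not equivalent to any inner recurrent GNN.
\item If $\mathcal A$ is a finite set of tame functions, then every inner recurrent $\mathcal A$-GNN with $N$ layers and dimension $k$ is equivalent to an outer recurrent $\{\sign,\exp,\sin\}$-GNN of dimension $(N+1)k+7$ with circuits of constant depth.
\item Let $\sigma$ be of rational or entire type and not an exponential polynomial. Then there is an inner recurrent $\{\sign,\sigma\}$-GNN with one layer, dimension $1$, circuits of constant depth and Boolean outputs that is not equivalent to an outer recurrent $(\El\cup\{\sigma\})$-GNN of any dimension.
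\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let each node repeatedly add its neighbours' values to its own, and halt when the layer number equals the number of nodes. On a path of any length, the output at one end depends on the label at the other end. This is impossible with a fixed number of layers.

(2) A node keeps $N+1$ slots for its vectors after layers $0,\dots,N$, the six working values of Theorem~\ref{thm:six}, and the number of layers it has completed. Slot $0$ comes first and slot $N$ last.

Suppose that a node has completed $j<N$ layers and that all its neighbours have completed at least $j$. It then performs one iteration of the circuit that Theorem~\ref{thm:six} provides for layer $j+1$. The read-only inputs are its own slot $j$ and the slots $j$ of its neighbours in lexicographic order. With sign gates, sorting takes constant depth and polynomial size: compute all ranks by pairwise comparison and select by rank. Sorting makes the update independent of the order of the neighbours. When the simulated circuit halts, its outputs are in slot $j+1$, and the node resets the working values and increases its counter. All other nodes wait. The network halts when all counters equal $N$.

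(3) If $\sigma$ is of rational type, then $Q$ is not a Laurent polynomial and so has a non-zero pole. By Theorem~\ref{thm:pole} or Theorem~\ref{thm:pebble}, there are therefore functions $f_n$ with $\{\sigma\}$-circuits of size $O(n)$ such that $\chi_{f_n}$ needs space $\Omega(n^{1/3})$ over $\El\cup\{\sigma\}$.

Let a node of degree $n\ge1$ output $\chi_{f_n}(x,y)$, where $y$ is its label and $x$ is the mean of its neighbours' labels. Isolated nodes output $0$. A recurrent circuit of constant depth does this in $O(n)$ iterations, using one memory gate for each gate of $f_n$.

Suppose that an outer recurrent GNN of dimension $k$ is equivalent. Run it on the star whose centre has label $y$ and whose $n$ leaves have label $x$. The leaves always carry equal vectors. The state of the run thus consists of $2k$ reals and the position in the period. This gives a recurrent circuit for $\chi_{f_n}$ of space $2k+(\log n)^{O(1)}$, which is impossible for large $n$.
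\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (a) holds, then $\sigma$ is tame, and Theorems~\ref{thm:six} and~\ref{thm:gnn}(2) give (b) and (c). If (a) fails, then the functions $\chi_{f_n}$ above refute (b), and Theorem~\ref{thm:gnn}(3) refutes (c).
\end{proof}

\section{Conclusion}

Whether iteration can replace real memory depends on the activation function. Among functions of rational or entire type, it can exactly for the exponential polynomials. For all the others, inner and outer recurrence are incomparable, and neither a larger dimension nor additional elementary gates change this.

Some questions remain. Our classification does not cover softplus as the only activation function. For the sigmoid, the worst-case space lies between $\Omega(s^{1/3})$ and $O(s/\log s)$. The simulation in Theorem~\ref{thm:six} recomputes values heavily, and we have not studied the trade-off between its time and space. Finally, our lower bounds use exact comparison near a curve. A quantitative version for approximate computation would have to bound the running time or the precision as well.

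\section*{AI Declaration}
This paper, including its proofs, was produced by an AI system.

\appendix
\section{Appendix}

\subsection{Proofs of Section~\ref{sec:circ}}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
After replacing tame gates by circuits, we may assume $\mathcal A=\{\sign,\exp,\sin\}$. Take three registers. For $\{i,j,l\}=\{1,2,3\}$, allow the following instructions and their inverses:
\[
R_i\gets R_i+cR_j,\qquad R_i\gets R_i+1,\qquad R_i\gets R_ie^{R_j},\qquad \text{rotate $(R_j,R_l)$ by the angle $R_i$}.
\]
Here $c$ is an input, a constant of the circuit, $1$ or $\frac12$.

Let $S_{ij}(f)$ be the map that adds $fR_j$ to $R_i$ and changes nothing else. Borrowing a term from \citet{buhrman}, call $f$ \emph{transparent} if every $S_{ij}(f)$ is a composition of instructions. Inputs and constants are transparent. Let $f$ and $f'$ be transparent. Inversion and composition show that $-f$ and $f+f'$ are transparent. As in \citet{benor}, a commutator of $S_{il}(f)$ and $S_{lj}(f')$ is $S_{ij}(ff')$.

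We can also add $f$ itself to $R_i$: increment $R_j$, apply $S_{ij}(f)$, decrement $R_j$, and apply $S_{ij}(-f)$. Hence we can execute
\[
R_j\gets R_je^{-R_l};\qquad R_l\gets R_l+f;\qquad R_j\gets R_je^{R_l};\qquad R_l\gets R_l-f .
\]
The net effect is to multiply $R_j$ by $e^f$. Doing this, applying $S_{ij}(1)$, and undoing the multiplication gives $S_{ij}(e^f)$.

In the same way, rotating by $-R_i$, adding $f$ to $R_i$, rotating by $R_i$ and subtracting $f$ from $R_i$ rotates $(R_j,R_l)$ by $f$. Conjugating $S_{il}(\frac12)$ by this rotation adds $\frac12(R_j\sin f+R_l\cos f)$ to $R_i$. Following this with the inverse of the same program for $-f$ gives $S_{ij}(\sin f)$.

Thus every term built from inputs and constants by $+,\times,\exp,\sin$ is transparent, and a program for it can be computed from the term. Running $S_{12}(f)$ on $(0,1,0)$ puts $f$ into $R_1$.

Now consider a Turing machine that can issue these instructions, reset the registers, test whether $R_1>0$, and copy $R_1$ to one of $m$ output registers. It unrolls the given recurrent circuit gate by gate, including the halting circuit, and records a term for each gate on its tape. At a sign gate it evaluates the argument, tests it, and records the term $0$ or $1$. It determines each halting bit in the same way. When this bit is $1$, it evaluates the outputs and stops.

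This machine needs polynomially many states. Two counters can replace its tape, with polynomial growth in the number of states \citep{minsky}. The state, the counters and $R_1,R_2,R_3$ occupy six memory gates. One step of the machine is a circuit of constant depth, which computes all possible updates in parallel and selects one by sign tests.
\end{proof}

\subsection{The Differentials of a Computation}\label{app:diff}

This subsection serves both lower bounds. Let $f\colon\R\to\R$ be given by a circuit, the \emph{target}, whose unary gates are analytic and holonomic near all arguments they receive. Fix a recurrent circuit with piecewise holonomic gates that computes $\chi_f$ in space $S$. Let $k\ge 2S+1$.

\medskip\noindent{\bfseries The trace.}
A gate of depth $\delta$ can be evaluated depth first with $\delta+1$ scratch registers, whatever the fan-in. We keep two copies of the memory gates. Any fixed number of iterations, including the halting tests and the output, then becomes a straight-line program on $k$ registers. Initially the registers hold $x$, $y$ and constants. Each \emph{step} assigns to a register a constant, a copy of a register, a sum or product of two registers, or the value of a unary gate $\varphi$ at a register.

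The \emph{type} of $x\in\R$ records the number of iterations on input $(x,f(x))$ and, for each unary step, the breakpoint or open interval that contains its argument. There are countably many types. So some $x_0$ is an accumulation point of the points of its own type.

Following this type, attach to each step an analytic germ in $(x,y)$ at $(x_0,f(x_0))$. A step at a breakpoint $b$ receives the constant $\varphi(b)$. The restrictions of these germs to the curve $y=f(x)$ are holomorphic functions of $x$, which we call the \emph{trace}. They are the true values at nearby points of the same type. By the identity theorem, the argument of every step at a breakpoint is constant on the curve.

At least one of these arguments, which we call $q$, is not constant as a germ in two variables. Otherwise the germs would give the true values on a full neighbourhood of $(x_0,f(x_0))$. The halting bits and the output would be continuous and Boolean there, and so constant. But $\chi_f$ is not constant there.

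\medskip\noindent{\bfseries The field.}
We use the following facts of Picard--Vessiot theory \citep[Chapters 1 and 2]{vdps}, along with the Galois correspondence. Let $L$ be a Picard--Vessiot extension of $\C(t)$ with Galois group $G$ and identity component $G^0$.
\begin{itemize}
\item[(P1)] The Lie algebra $\g$ of $G$ consists of the $\C(t)$-derivations of $L$ that commute with $d/dt$. A basis of $\g$ together with $d/dt$ is an $L$-basis of the $\C$-derivations of $L$.
\item[(P2)] The fixed field of $G^0$ is the algebraic closure of $\C(t)$ in $L$.
\item[(P3)] If $r\colon\g\to\mathfrak{gl}_n(\C)$ comes from an algebraic representation of $G^0$, then there is $Z\in\mathrm{GL}_n(L)$ with $\gamma Z=Zr(\gamma)$ for all $\gamma\in\g$ and with $(dZ/dt)Z^{-1}$ fixed by $G^0$.
\end{itemize}

Call a unary gate $g$ of the trace or of the target \emph{active} if its argument $u_g$ is non-constant. For each active $g$, choose a Picard--Vessiot extension of $\C(t)$ that contains the relevant piece of its function $\varphi$. Pass to a small disc on which the $u_g$ avoid the singularities of the equations. Substituting $u_g$ for $t$ gives a field $L_g$ of meromorphic functions on this disc. Let $D_g$, $G_g$ and $\g_g$ correspond to $d/dt$, $G$ and $\g$.

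Let $E$ be generated over $\C$ by $x$ and all $L_g$. This field is finitely generated. By induction along the two computations, it contains all their values and is closed under $D=d/dx$. Let $\Der$ be the $E$-space of derivations of $E$ that vanish on $\C(x)$, and let $\Omega$ be its dual. For $e\in E$ define $de\in\Omega$ by $de(\xi)=\xi e$. Elements are algebraically independent over $\C(x)$ if and only if their differentials are linearly independent.

By (P1), every $\C$-derivation $\xi$ of $E$ can be written uniquely as
\[
\xi|_{L_g}=(\xi u_g)D_g+\Theta_g(\xi),\qquad \Theta_g(\xi)\in E\otimes\g_g .
\]
So $\Theta_g(\xi)$ measures how far $\xi$ violates the chain rule at $g$. We have $\Theta_g(D)=0$. Since $D_g$ commutes with $\g_g$, expanding a commutator gives
\begin{equation}\label{eq:mc}
\Theta_g([\xi,\zeta])=\xi\,\Theta_g(\zeta)-\zeta\,\Theta_g(\xi)+[\Theta_g(\xi),\Theta_g(\zeta)],
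\end{equation}
where $\xi$ and $\zeta$ act on the coefficients in $E$. Put
\[
\kk=\{\xi\in\Der\mid \Theta_g(\xi)\in\g_g\text{ for all active }g\}.
\]

\begin{lemma}\label{lem:frame}
$\Der=E\otimes_\C\kk$. Moreover, $\kk$ is a Lie algebra, $\Theta=(\Theta_g)_g$ embeds it into $\bigoplus_g\g_g$, and each $\Theta_g\colon\kk\to\g_g$ is a surjective homomorphism.
\end{lemma}

\begin{proof}
If $\xi\in\Der$ and $\Theta(\xi)=0$, then induction along the computations gives $\xi=0$. For $\xi\in\Der$ we have $[D,\xi]\in\Der$, and $\Theta([D,\xi])=D\,\Theta(\xi)$ by \eqref{eq:mc}. So $\Theta(\Der)$ is closed under coordinatewise differentiation. The derivative of a vector of its reduced row echelon basis lies in this space and vanishes at all pivots, so it is zero. This basis is therefore constant, which proves the first claim.

Equation~\eqref{eq:mc} gives the claims about brackets. Any $\gamma\in\g_g$ extends to a $\C$-derivation $\xi$ of $E$, and $\xi-(\xi x)D\in\Der$ has image $\gamma$ under $\Theta_g$. So $\Theta_g$ is onto after tensoring with $E$, and hence onto.
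\end{proof}

Let $H\subseteq\Omega$ be the $\C$-dual of $\kk$, so that $\Omega=E\otimes H$. In particular, forms in $H$ that are independent over $\C$ are independent over $E$. We write $EU$ for the $E$-span of $U\subseteq H$. Let $H_g\subseteq H$ be spanned by the coordinates of $\Theta_g$, and put $H_g=0$ for steps that are not active.

A \emph{window} $I=(i,j]$ consists of the steps $i+1,\dots,j$ of the trace. We allow $i=j$. Put $H_I=\sum_{g\in I}H_g$. Let $V_i\subseteq\Omega$ be spanned by the differentials of the registers after step $i$. Then $\dim V_i\le k$ and $V_0=E\,df$. Since $dL_g\subseteq E\,du_g+EH_g$, induction gives
\begin{equation}\label{eq:flow}
V_j\subseteq V_i+EH_I,\qquad dL_g\subseteq V_i+EH_I\quad\text{for active }g\in I.
\end{equation}

\begin{lemma}\label{lem:out}
If $I$ is the whole trace, then $df\in EH_I$.
\end{lemma}

\begin{proof}
Otherwise some $\xi\in\Der$ annihilates $H_I$ and has $\xi f=1$. Consider the ring of two-variable germs generated by $x$, $y$, the constants, and all $\varphi^{(n)}(u)$ with $n\ge0$, where $\varphi(u)$ is a step that is not at a breakpoint. This ring contains $q$ and is closed under $\partial_y$. Write $\bar e\in E$ for the restriction of $e$ to the curve.

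We claim that $\xi\bar e=\overline{\partial_ye}$ throughout the ring. This holds for $x$ and $y$ and is preserved by sums and products. It passes from $u$ to $\varphi^{(n)}(u)$ because $\xi\varphi^{(n)}(\bar u)=\varphi^{(n+1)}(\bar u)\,\xi\bar u$. At an active step this equation follows from $\Theta_g(\xi)=0$, and at any other step both sides vanish.

As $\bar q$ is constant, the claim shows that $\partial_y^nq$ vanishes on the curve for all $n\ge1$. So $q$ is constant, a contradiction.
\end{proof}

\subsection{Proofs of Section~\ref{sec:pole}}

Suppose that an $\El$-circuit of space $S<k/2$ computes $\chi_f$. Then $k\ge2S+1$, and Appendix~\ref{app:diff} applies, with the target written using $\exp$ and $\inv$.

For $\sign$ and $\inv$ take $L_g=\C(u_g)$, so that $H_g=0$. For $\exp$, $\log$, $\sin$ and $\arctan$ with argument $u$, take $L_g=\C(a_g,z_g)$, where $(a_g,z_g)$ is respectively
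\[
(u,e^u),\qquad(\log|u|,u),\qquad(\mathrm iu,e^{\mathrm iu}),\qquad\Bigl(2\mathrm i\arctan u,\ \frac{1+\mathrm iu}{1-\mathrm iu}\Bigr).
\]
Then $H_g$ is spanned by the closed form $\theta_g=dz_g/z_g-da_g$. Every $\g_g$ has dimension at most one, so $\kk$ is abelian. For complex numbers $c_g$ we have
\begin{equation}\label{eq:add}
\sum c_g\theta_g=0\quad\Longrightarrow\quad\sum c_ga_g\in\C .
\end{equation}
Indeed, the expressions $\theta_g$ also vanish on $D$, so the relation holds on all $\C$-derivations of $E$. An element whose differential over $\C$ is a constant linear combination of logarithmic differentials is itself constant \citep{ax,rosenlicht}.

For a node $v$ of the target put $z_v=e^{u_v}$ and $\theta_v=dz_v/z_v-du_v$. Let $F_\ell$ be generated over $F_0=\C(x)$ by the $z_v$ on levels at most $\ell$. Let $T_\ell$ be the $\C$-span of the $\theta_v$ on level $\ell$, and let $U_\ell=T_1+\dots+T_\ell$, with $U_0=0$. The arguments on level $\ell$ lie in $F_{\ell-1}$, and $dF_\ell\subseteq F_\ell U_\ell$.

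The $\theta_v$ are linearly independent, and the $z_v$ are algebraically independent over $\C(x)$. To see this, suppose that the arguments on levels at most $\ell$ are linearly independent over $\C$ modulo constants, as they are for $\ell=1$. By \eqref{eq:add}, their forms $\theta_v$ are independent. These forms lie in the span of equally many $dz_v$, so these $z_v$ are algebraically independent. As $A$ is invertible, no non-trivial linear combination of the arguments on level $\ell+1$ lies in $F_{\ell-1}$. This is the supposition for $\ell+1$.

If $v$ is on level $\ell$ and $\xi\in\kk$ annihilates $U_{\ell-1}$, then
\begin{equation}\label{eq:y}
\xi y_v=p(u_v)\,z_vQ'(z_v)\,\theta_v(\xi).
\end{equation}
As a rational function of $z_v$, this has a pole at $\rho$ unless $\theta_v(\xi)=0$.

\begin{definition}
For a window $I=(i,j]$, let
\[
\gain_\ell(I)=\dim_\C\bigl(T_\ell\cap(H_I+U_{\ell-1})\bigr),
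\]
and let $\load_\ell(I)$ be the dimension of the image of $V_j$ in $\Omega/E(H_I+U_\ell)$.
\end{definition}

The load is at most $k$. It does not decrease when $\ell$ is lowered or, by \eqref{eq:flow}, when $I$ is replaced by a subwindow. An empty window has gain $0$, and removing a step lowers the gain by at most one.

The first lemma says that two adjacent windows cannot share the work on one level without doing most of the work on the level below.

\begin{lemma}\label{lem:split}
Let $\ell\ge2$, and split $I=(i,j]$ into $I_1=(i,n]$ and $I_2=(n,j]$. Then
\[
\gain_{\ell-1}(I_1)+\gain_{\ell-1}(I_2)\ge\gain_\ell(I)-4k .
\]
In particular, $\gain_{\ell-1}(I)\ge\gain_\ell(I)-4k$.
\end{lemma}

\begin{proof}
Let $r=\gain_\ell(I)$, and let $w$ range over level $\ell-1$. By \eqref{eq:add} and the invertibility of $A$, there is an $r$-dimensional space $N\subseteq\C^W$ such that for each $c\in N$
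\begin{equation}\label{eq:split}
\sum_w c_wy_w=e_1+e_2+e_0 .
\end{equation}
Here $e_0\in F_{\ell-2}$, and $e_1,e_2$ are $\C$-linear combinations of the $a_g$ in $I_1,I_2$, respectively.

For $e\in E$, let $B(e)$ be the $E$-bilinear form on $\Der$ with $B(e)(\xi,\xi')=\xi\xi'e$ for $\xi,\xi'\in\kk$. It is symmetric, since $\kk$ is abelian. If $de=\sum\beta_a\omega_a+\sum\mu_b\,dm_b$ with $\omega_a\in H$, then the product rule gives
\begin{equation}\label{eq:hess}
B(e)=\sum d\beta_a\otimes\omega_a+\sum d\mu_b\otimes dm_b+\sum\mu_bB(m_b).
\end{equation}

Let $X_1\subseteq\Der$ be the annihilator of $V_i+E(H_{I_1}+U_{\ell-2})$, and let $X_2$ be that of $V_n+E(H_{I_2}+U_{\ell-2})$. Restrict all forms to $X_1\times X_2$. By \eqref{eq:flow}, \eqref{eq:hess} and symmetry, $B(e_1)$ lies in the $E$-span of the forms $B(m)$ for the $k$ register values $m$ after step $i$. The same holds for $B(e_2)$ and step $n$, and $B(e_0)=0$. By \eqref{eq:split}, the $E$-linear map
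\[
c\longmapsto\sum_w c_wB(y_w)|_{X_1\times X_2}
\]
has rank at most $2k$ on $E\otimes N$. Its kernel has dimension at least $r-2k$, and so contains a vector $c$ with at least $r-2k$ non-zero entries.

Differentiating \eqref{eq:y} shows that $B(y_w)=\kappa_w\,\theta_w\otimes\theta_w$ on $X_1\times X_2$, where
\[
\kappa_w=p(u_w)\cdot\bigl((z\tfrac{d}{dz})^2Q\bigr)(z_w)\ne0 .
\]
Let $Y_1,Y_2\subseteq E^W$ be the images of $X_1,X_2$ under $(\theta_w)_w$. The diagonal form with entries $c_w\kappa_w$ has rank at least $r-2k$ and vanishes on $Y_1\times Y_2$. Hence $\operatorname{codim}Y_1+\operatorname{codim}Y_2\ge r-2k$. Finally,
\[
\operatorname{codim}Y_1=\dim\bigl(ET_{\ell-1}\cap(V_i+E(H_{I_1}+U_{\ell-2}))\bigr)\le k+\gain_{\ell-1}(I_1),
\]
and likewise for $Y_2$.
\end{proof}

The second lemma is where the pole forces additional memory.

\begin{lemma}\label{lem:pole}
Let $\ell\ge3$ and $i\le n\le j$. Suppose that
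\[
\load_{\ell-1}(i,j]=\load_{\ell-3}(i,n]=\lambda\qquad\text{and}\qquad\gain_\ell(n,j]\ge1 .
\]
Then some window $J$ has $\load_{\ell-3}(J)>\lambda$ and $\gain_{\ell-2}(J)\ge W-2$.
\end{lemma}

\begin{proof}
\emph{Sliding windows.} Put $H^*=H_{(i,j]}+U_{\ell-1}$ and let $n\le\tau\le j$. By \eqref{eq:flow}, the image of $V_\tau$ modulo $EH^*$ has dimension at least $\lambda$. This dimension is at most $\load_{\ell-3}(i,\tau]\le\lambda$, so equality holds throughout. Choose register values $m^\tau_1,\dots,m^\tau_\lambda$ after step $\tau$ whose differentials are a basis of $V_\tau$ modulo $EH^*$.

Let $i_\tau\in[i,\tau]$ be maximal with $\load_{\ell-3}(i_\tau,\tau]=\lambda$. The $dm^\tau_b$ are also a basis of $V_\tau$ modulo $E(H_{(i_\tau,\tau]}+U_{\ell-3})$. For $\tau<j$ put
\[
H^\tau=H_{(i_\tau,\tau+1]}+U_{\ell-3}\subseteq H^* .
\]
If $T_{\ell-2}\subseteq H^\tau$ for some $\tau$, then $(i_\tau,\tau+1]$ has gain $W$ on level $\ell-2$, and so has at least two steps. The window $J=(i_\tau+1,\tau]$ is then as required, by the maximality of $i_\tau$. We now assume $T_{\ell-2}\not\subseteq H^\tau$ for all $n\le\tau<j$ and derive a contradiction.

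\smallskip\emph{Local fields.} Define the field
\[
L^\tau=\Bigl\{e\in E\Bigm| de\in EH^\tau+\sum_bE\,dm^\tau_b\Bigr\}.
\]
It contains the register values after steps $\tau$ and $\tau+1$. It also contains $a_g$ if step $\tau+1$ is a gate $g$ with $H_g\neq0$.

For $e\in L^\tau$ write $de=\sum\beta_a\omega_a+\sum\mu_b\,dm_b^\tau$, where the $\omega_a$ form a basis of $H^\tau$. The forms $\omega_a,dm^\tau_b$ are closed and independent. The exterior derivative gives $\sum d\beta_a\wedge\omega_a+\sum d\mu_b\wedge dm^\tau_b=0$. By Cartan's lemma, all $d\beta_a$ and $d\mu_b$ lie in the span of these forms. Thus
\begin{equation}\label{eq:local}
dL^\tau\subseteq L^\tau H^\tau+\sum_bL^\tau dm_b^\tau .
\end{equation}

\smallskip\emph{A pole.} As $\gain_\ell(n,j]\ge1$, the argument for \eqref{eq:split} gives a $\C$-linear combination $e^*$ of the $a_g$ with $g\in(n,j]$ such that
\[
e^*\in\sum_wc_wy_w+F_{\ell-2},
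\]
where $w$ ranges over level $\ell-1$ and $c\ne0$. Fix $w$ with $c_w\ne0$ and put $\pi=z_w-\rho$. Let $O_0\subseteq F_{\ell-1}$ be the discrete valuation ring of rational functions without a pole along $z_w=\rho$. Then $e^*\in F_{\ell-1}\setminus O_0$ and $dO_0\subseteq O_0U_{\ell-1}$.

We shall extend $O_0$, inside $E$, to a discrete valuation ring with the same uniformiser $\pi$ that contains all $L^\tau$. Such a ring contains $e^*$ and meets $F_{\ell-1}$ in $O_0$, which is the desired contradiction.

\smallskip\emph{Extending the valuation.} We proceed by induction on $\tau=n,\dots,j-1$. Suppose that $O\supseteq O_0$ is a discrete valuation ring with uniformiser $\pi$ and
\begin{equation}\label{eq:inv}
dO\subseteq OH^*+\sum_bO\,dm_b^\tau .
\end{equation}
For $\tau=n$ we can take $O=O_0$.

Choose $\xi\in\kk$ that annihilates $H^\tau$ but not $T_{\ell-2}$. Then $\xi\pi=z_w(\theta_w(\xi)+\xi u_w)$. Since $A$ has no zero entry, \eqref{eq:y} shows that $\xi u_w$ is a non-constant element of $F_{\ell-2}$. As $\rho\ne0$, it follows that $\xi\pi$ is a unit of $O_0$.

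Choose $\zeta\in\Der$ that agrees with $\xi$ on $H^*$ and kills all $m^\tau_b$. Then $\zeta L^\tau=0$, and $\zeta O\subseteq O$ by \eqref{eq:inv}, and $\zeta\pi=\xi\pi$ is a unit.

Let $M$ be the fraction field of $O$, and let $K$ be the kernel of $\zeta$ in $M$. An element of valuation $\nu\ne0$ is mapped by $\zeta$ to one of valuation $\nu-1$, so $K\subseteq O$. A differential subfield and the constants of the ambient field are linearly disjoint over their intersection \citep[Chapter II]{kolchin}. Hence $M$ and the field $L'=KL^\tau$ are linearly disjoint over $K$, and
\[
O[L']\cong O\otimes_KL' .
\]
This domain is Noetherian, because $L'$ is a finitely generated field extension of $K$. Its quotient by $\pi$ is $(O/\pi)\otimes_KL'$, which is non-zero and, in characteristic zero, reduced. Localise at a minimal prime over $\pi$. The result $O'\subseteq E$ is a Noetherian local domain whose maximal ideal is generated by $\pi$. So $O'$ is a discrete valuation ring with uniformiser $\pi$, and it contains $O$ and $L^\tau$.

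The ring $O'$ arises from $O$ and $L^\tau$ by ring operations and inversion of units. By \eqref{eq:local}, it satisfies \eqref{eq:inv} for $\tau$. Also by \eqref{eq:local}, the $dm^{\tau+1}_b$ are linear combinations of the $dm^\tau_b$ and of $H^*$ with coefficients in $L^\tau$. The matrix of coefficients of the $dm_b^\tau$ is invertible, since both tuples are independent modulo $EH^*$. Its inverse again has entries in the field $L^\tau\subseteq O'$. Therefore $O'$ satisfies \eqref{eq:inv} for $\tau+1$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pole}]
We show for $\lambda=0,\dots,k+1$ that, with $\ell=h-4\lambda$, some window $I$ satisfies
\[
\load_\ell(I)\ge\lambda\qquad\text{and}\qquad\gain_\ell(I)\ge W-17k\lambda .
\]
For $\lambda=k+1$ this contradicts $\load_\ell(I)\le k$.

For $\lambda=0$, let $I$ be the whole trace. If $\xi\in\kk$ annihilates $H_I+U_{h-1}$, then $\xi f=0$ by Lemma~\ref{lem:out}. By \eqref{eq:y} and the independence of the $z_v$, it follows that $\xi$ annihilates $T_h$. So $\gain_h(I)=W$.

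Now let $I=(i,j]$ work for some $\lambda\le k$. Put $r=W-17k\lambda\ge17k$, and note that $\ell\ge5$. If $\load_{\ell-4}(I)>\lambda$, then $I$ works for $\lambda+1$, by four applications of Lemma~\ref{lem:split}.

Otherwise $\load_{\ell-2}(I)=\load_{\ell-4}(I)=\lambda$. Let $n\in[i,j]$ be minimal with $\load_{\ell-4}(i,n]=\lambda$. There are two cases.
\begin{itemize}
\item Suppose $\gain_{\ell-1}(n,j]\ge1$. Lemma~\ref{lem:pole}, applied on level $\ell-1$, gives a window $J$ with $\load_{\ell-4}(J)>\lambda$ and $\gain_{\ell-3}(J)\ge W-2$. By Lemma~\ref{lem:split}, $\gain_{\ell-4}(J)\ge W-2-4k$.
\item Suppose $\gain_{\ell-1}(n,j]=0$. Lemma~\ref{lem:split} gives $\gain_{\ell-1}(i,n]\ge r-4k>0$, so $n>i$. The window $J=(i,n-1]$ has $\load_{\ell-4}(J)>\lambda$ by the minimality of $n$. Three more applications of Lemma~\ref{lem:split} give $\gain_{\ell-4}(J)\ge r-16k-1$.
\end{itemize}
In both cases $\gain_{\ell-4}(J)\ge r-17k$, so $J$ works for $\lambda+1$.
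\end{proof}

\subsection{Proofs of Section~\ref{sec:entire}}

Let $L$ be the Picard--Vessiot field of the equation of least order satisfied by $\sigma$. Let $G$ be its Galois group, with Lie algebra $\g$.

\begin{lemma}\label{lem:nil}
$G$ is connected, $\g$ is not nilpotent, and no non-zero ideal of $\g$ annihilates $\sigma$.
\end{lemma}

\begin{proof}
The solutions of the least equation solve every equation for $\sigma$, so they are entire. Hence $L$ consists of functions meromorphic on $\C$. Algebraic functions of this kind are rational, so $G$ is connected by (P2).

The solutions annihilated by an ideal form a subspace that is stable under $\g$, and hence under $G$. It is therefore the solution space of an equation over $\C(t)$. If it contains $\sigma$, it contains all solutions by minimality, and the ideal is zero.

Suppose that $\g$ is nilpotent. Then $G$ is the product of a torus and a unipotent group. If the unipotent factor is non-trivial, then $G$ has the additive group as a quotient, and $L$ contains some $\psi\notin\C(t)$ with $\psi'\in\C(t)$. But $\psi$ is meromorphic on $\C$, so $\psi'$ has no residues and $\psi$ is rational. Thus $G$ is a torus.

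The solutions are then spanned by common eigenvectors $\psi$ of $G$. These are entire and satisfy $\psi'/\psi\in\C(t)$. Each is therefore a polynomial times the exponential of a polynomial. So $\sigma$ is an exponential polynomial, contrary to assumption.
\end{proof}

Apply Appendix~\ref{app:diff} with $k=2S+1$, using $L$ for the $\sigma$-gates of the target. Below, \emph{independent} arguments are algebraically independent over $\C$.

\begin{lemma}\label{lem:iso}
Let $v$ be an active gate of the target, and put $\delta_v=dy_v-\sigma'(u_v)\,du_v$. There is $\xi_v\in\Der$ with $\delta_v(\xi_v)=1$ that annihilates $H_g$ for every active gate $g$ whose argument is independent of $u_v$.
\end{lemma}

\begin{proof}
Let $\mathfrak n\subseteq\kk$ be the intersection of the kernels of these $\Theta_g$. Then $\Theta_v(\mathfrak n)$ is an ideal of $\g_v$, and $\delta_v(\xi)=\Theta_v(\xi)y_v$. By Lemma~\ref{lem:nil} and rescaling, it suffices to show that $\Theta_v(\mathfrak n)\ne0$.

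Suppose otherwise, and regard all the Lie algebras as $\kk$-modules under the adjoint action. By Lemma~\ref{lem:frame}, $\g_v$ is a quotient of $\kk/\mathfrak n$, which embeds into the direct sum of the $\g_g$ in question. As $\g_v$ is not nilpotent, it has a composition factor on which the action is non-zero. By the Jordan--H\"older theorem, this factor is isomorphic to a composition factor of one such $\g_g$.

The submodules of $\g_v$ and $\g_g$ are their ideals, which are stable under $G_v$ and $G_g^0$. So both factors come from algebraic representations of these groups. In matching bases we obtain representations $r\ne0$ of $\g_v$ and $\tilde r$ of $\g_g$ with
\[
r(\Theta_v(\xi))=\tilde r(\Theta_g(\xi))
\]
for $\xi\in\kk$. By linearity and $\Theta(D)=0$, this holds for all $\C$-derivations $\xi$ of $E$.

Take $Z$ and $\tilde Z$ from (P3). Then $D_vZ=MZ$ with $M$ over $\C(u_v)$, and $D_g\tilde Z=\tilde M\tilde Z$. We have
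\[
\xi Z=(\xi u_v)MZ+Z\,r(\Theta_v(\xi)),
\]
and similarly for $\tilde Z$. For $Y=Z\tilde Z^{-1}$, the terms with $r$ and $\tilde r$ cancel:
\[
\xi Y=(\xi u_v)MY-(\xi u_g)Y\tilde M .
\]
Every derivation that kills $u_v$ and $u_g$ thus kills $Y$. So the entries of $Y$ are algebraic functions of the independent variables $u_v$ and $u_g$, and $\partial Y/\partial u_v=MY$.

Fix $u_g$ at a general complex value. This gives an invertible algebraic solution matrix of the system with matrix $M$. It differs from $Z$ by a constant matrix, so $Z$ is algebraic over $\C(u_v)$. Then $\g_v$ kills $Z$, which contradicts $r\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pebble}]
We first show by induction that the $u_v$ are non-constant and pairwise independent. Suppose that this holds for $u_1,\dots,u_v$, as it does for $u_1=x$. By Lemma~\ref{lem:iso}, $\delta_w(\xi_{w'})$ is $1$ for $w=w'$ and $0$ otherwise, where $w,w'\le v$. The forms $\delta_1,\dots,\delta_v$ lie in the span of $dy_1,\dots,dy_v$. Hence $x,y_1,\dots,y_v$ are algebraically independent. The arguments $u_1,\dots,u_{v+1}$ are pairwise non-proportional linear forms in these elements, which gives the claim for $v+1$.

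Put
\[
\partial_w=\xi_w-\sum_{w\to v}\sigma'(u_v)\,\xi_v .
\]
Induction along the topological order shows that $\partial_wy_w=1$ and $\partial_wy_v=0$ for $v\ne w$. Thus $\partial_wu_v\ne0$ if and only if $w\to v$.

Call an active step $g$ of the trace a \emph{$v$-step} if $u_g$ and $u_v$ are algebraically dependent over $\C$. This holds for at most one $v$, and then $du_g$ is a non-zero multiple of $du_v$. Say that a step \emph{concerns} $w$ if it is a $w$-step or a $v$-step for a successor $v$ of $w$. By Lemma~\ref{lem:iso}, $\partial_w$ annihilates $H_g$ for every step $g$ that does not concern $w$.

Fix a time $n$. Let $\tau(w)$ be the first step after $n$ that concerns $w$, if there is one. Let $P_n$ be the set of those $w$ for which this step exists and is not a $w$-step. We claim that
\[
|P_n|\le2k\qquad\text{and}\qquad P_0=\emptyset .
\]

As the indegree is at most two, we can choose $w_1,\dots,w_m\in P_n$ with $m\ge|P_n|/2$ and $\tau(w_1)<\dots<\tau(w_m)$. Let $\tilde u_a$ be the argument of step $\tau(w_a)$. By \eqref{eq:flow}, there is $\omega_a\in V_n$ with
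\[
d\tilde u_a-\omega_a\in EH_{(n,\tau(w_a)-1]} .
\]
For $b\ge a$, no step of this window concerns $w_b$, so $\omega_a(\partial_{w_b})=\partial_{w_b}\tilde u_a$. This is non-zero for $b=a$. It is zero for $b>a$, because step $\tau(w_a)$ does not concern $w_b$. The matrix $(\omega_a(\partial_{w_b}))$ is therefore triangular and invertible, and $m\le\dim V_n\le k$.

The sink lies in no $P_n$, and for $w\ne s$ the derivation $\partial_w$ annihilates $V_0=E\,dy_s$. So for $n=0$ the matrix is zero, and $m=0$. This proves the claim.

If step $n$ is a $v$-step, then all predecessors of $v$ lie in $P_{n-1}$, and $P_n\subseteq P_{n-1}\cup\{v\}$. For every other step, $P_n=P_{n-1}$. Placing a pebble on $v$ at each $v$-step, and then removing the pebbles outside $P_n$, is thus a legal play with at most $2k+1$ pebbles.

Finally, there is an $s$-step. Otherwise $\xi_s$ would annihilate $H_I$ for the whole trace $I$, while $\xi_sf=1$, contrary to Lemma~\ref{lem:out}. So the play reaches the sink, and $\Peb(\Gamma)\le2k+1=4S+3$.
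\end{proof}

\end{document}
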